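# A Complexity Trichotomy for the Submarking-Reachability Problem in Weighted Marked Graphs

Claude

*Autonomous unpublished manuscript*

*Abstract*—The submarking-reachability problem is classified for uncapacitated weighted marked graphs without self-loops, live or not. The gain of an edge is the ratio of its consumption to its production. Fix a finite set $R$ of permitted gains containing 1, and let its core consist of the gains that occur in a product equal to 1. The problem is polynomial if all gains in $R$ are powers of one integer, NP-complete if this holds for the core but not for $R$, and $\Delta_2^p$-complete otherwise. When the whole final marking is specified, it is polynomial in the first two cases and coNP-complete in the third. In the first case the minimum firing-count vector is also found, even under capacities, and for unit weights the time bound reduces to $O(mn)$.

## I. Introduction

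A marked graph is a Petri net in which every place has one producer and one consumer [3]. If a firing may move several tokens along an edge, the graph is called weighted. Weighted marked graphs go back to the computation graphs of Karp and Miller [2] and are used in signal processing as synchronous dataflow graphs [5].

The submarking-reachability problem, introduced by Kumagai, Kodama, and Kitagawa [4], asks whether prescribed token counts can be reached on a given subset of the edges. For unit weights, Comeau and Thulasiraman [1] expressed the minimum firing-count vector through shortest distances and computed it in $O(mn)$ time on a graph with $n$ vertices and $m$ edges. Later shortest-path algorithms [6], [7] bring this to almost linear time. We do not improve on those running times.

Much less is settled for weighted graphs. In a live graph, reachability is equivalent to integer solvability of the state equation [8], [9]. This is a monotone system with two variables per inequality. Lagarias [10] proved such systems NP-complete, and Hochbaum and Naor [11] solved them in pseudopolynomial time for bounded variables. Some related systems are tractable when their moduli divide one another [12], [13]. In a graph that is not live, a solution of the state equation need not be executable. The complexity of liveness itself was long open, and Best *et al.* [14] have recently studied it for weighted rings.

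In this paper we determine how far the polynomial solution of [1] extends, without assuming liveness. Fix a finite set $R\ni1$ of permitted gains. Call a set *single-base* if its members are integer powers of one integer. Let the *core* $R_0$ be the set of gains occurring in some product of members of $R$ that equals 1. For uncapacitated graphs without self-loops we prove the following.

| Gains | Submarking | Full marking | Example of $R$ |
|---|---|---|---|
| $R$ single-base | P | P | $\{1,2,\frac12\}$ |
| $R_0$ single-base, $R$ not | NP-complete | P | $\{1,2,\frac12,3\}$ |
| $R_0$ not single-base | $\Delta_2^p$-complete | coNP-complete | $\{1,\frac32,\frac23\}$ |

Here $\Delta_2^p=\mathrm{P}^{\mathrm{NP}}$. The main contribution concerns executability, on which the state equation is silent. It can be tested in polynomial time whenever the core is single-base. For every other $R$, deadlocks can encode arbitrary Boolean conditions on the digits of a firing count, and this lifts the problem from NP to $\Delta_2^p$.

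Sections II–IV formulate the problem and separate it into finding a least solution and testing its executability. Sections V and VI give the algorithms for these two tasks. Section VII gives the constructions for the lower bounds, and Section VIII proves the classification. Section IX treats capacities.

## II. Preliminaries

A *weighted marked graph* is a directed graph $G=(V,E)$, without self-loops or isolated vertices, in which every edge $e=(i,j)$ has positive integer weights $a_e$ and $b_e$. Parallel edges are allowed. A *marking* $M$ assigns a nonnegative integer to each edge. Firing $i$ adds $a_e$ tokens to $e$, and firing $j$ removes $b_e$ tokens. A firing is *legal* if the result is a marking.

If each vertex $v$ fires $\sigma_v$ times from the initial marking $M_0$, then

$$M(e)=M_0(e)+a_e\sigma_i-b_e\sigma_j. \tag{1}$$

A vector $\Sigma=(\sigma_v)$ is *executable* if it is the firing-count vector of a legal sequence from $M_0$. All numbers are written in binary.

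The *gain* of $e$ is $b_e/a_e$. An *$R$-graph* is one whose gains lie in $R$. A set of positive rationals is *single-base* if it is contained in $\{q^h:h\in\mathbb Z\}$ for some integer $q\ge2$. If the gains of $G$ have base $q$, we put

$$s=\sum_{e\in E}\left|\log_q(b_e/a_e)\right|.$$

This number is at most the input length, and it is 0 for unit weights.

The products of members of the core $R_0$ form a group. Indeed, if $g\,g_2\cdots g_\ell=1$ with all factors in $R$, then every factor is in $R_0$.

*Lemma 1:* A group of positive rationals that is not single-base contains a noninteger greater than 1.

*Proof:* Suppose that all its members greater than 1 are integers, and let $q$ be the least of them. For any member $g$, some $g/q^h$ lies in $[1,q)$ and hence equals 1. So the group is single-base. ■

We use three published results.

*Theorem 1 ([15, Ch. 17]):* A system of rational linear inequalities that has an integer solution has one whose length is polynomial in that of the system. ■

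*Theorem 2 (Baker's theorem, see [16]):* For each finite set $R$ of positive rationals there is a constant $c$ with the following property. If $n\ge2$ and $\gamma\ne1$ is a product of at most $n$ members of $R$, then $|\ln\gamma|\ge n^{-c}$. ■

*Theorem 3 (Krentel [17]):* It is $\Delta_2^p$-complete to decide whether a Boolean formula is satisfiable and its lexicographically greatest satisfying assignment sets the last variable to 1. ■

Complement the variables in Theorem 3 and append Tseitin variables after the original ones. This shows that the following problem, LEX, is $\Delta_2^p$-hard. Given a 3-CNF formula $\varphi(\beta_1,\dots,\beta_\nu)$ and an index $j$, decide whether $\varphi$ is satisfiable and its lexicographically least satisfying assignment has $\beta_j=0$. By appending a variable that is forced to be 1, we may assume that the zero assignment does not satisfy $\varphi$.

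## III. Formulation of the Submarking-Reachability Problem

We are given $G$, $M_0$, and a final count $M_1(e)\ge0$ on each edge of a set of *controlled* edges. The other edges are *free*. We ask whether some reachable marking agrees with $M_1$ on the controlled edges.

An *arc* $u\to v$ carries a map

$$f(k)=\left\lceil\frac{bk-\mu}{a}\right\rceil,\qquad k\in\mathbb Z, \tag{2}$$

where $a,b$ are positive integers and $\mu$ is an integer. Its gain is $b/a$. An integer vector $\Sigma$ *satisfies* the arc if $\sigma_v\ge f(\sigma_u)$.

By (1), the condition $M(e)\ge0$ for $e=(i,j)$ is an arc $j\to i$ with $(a,b,\mu)=(a_e,b_e,M_0(e))$. We call this the *demand arc* of $e$. Its map sends nonpositive numbers to nonpositive numbers. Conversely, any loop-free network of arcs with $f(0)\le0$ is the network of demand arcs of a weighted marked graph.

The *constraint arcs* are the demand arcs of the free edges, together with two opposite arcs for each controlled edge that express $M(e)=M_1(e)$. A *solution* is an integer vector $\Sigma\ge0$ satisfying all constraint arcs. It then satisfies all demand arcs as well. The submarking is reachable exactly when some solution is executable.

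For a walk $W$ of $\ell$ arcs, let $f_W$ be the composite of their maps in the order of traversal. It is nondecreasing. The *prefix gain* $\gamma_t$ is the product of the first $t$ gains, and $\gamma=\gamma_\ell$ is the gain of $W$.

*Lemma 2:* Let $W$ be a nonempty walk.

i) If $d$ and all $\gamma_td$ are integers, then $f_W(k+d)=f_W(k)+\gamma d$.

ii) There is a constant $c_W$ such that $0\le f_W(k)-\gamma k-c_W<\sum_{t=1}^{\ell}\gamma/\gamma_t$ for all $k$.

*Proof:* For i), an integer shift passes through each ceiling. For ii), the $t$th ceiling adds a number in $[0,1)$, which the later arcs multiply by $\gamma/\gamma_t$. ■

*Lemma 3:* If a solution exists, there is a least solution $\Sigma^*$. Its entry $\sigma_v^*$ is the maximum of $f_W(0)$ over all walks $W$ of constraint arcs ending at $v$, including the empty walk.

*Proof:* Every solution has $\sigma_v\ge f_W(0)$ for each such walk, so the maxima exist. They are nonnegative. They satisfy every arc, since a maximizing walk can be extended by that arc. ■

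## IV. Structure of the Problem

A nonempty closed walk $W$ of demand arcs *blocks* an integer $k\ge1$ at its starting vertex if $f_W(k)\ge k$. The next theorem is a form of the classical fact that deadlocks arise on circuits [2], [8].

*Theorem 4:* Let the integer vector $\Sigma\ge0$ satisfy all demand arcs. The following are equivalent.

i) $\Sigma$ is not executable.

ii) Some closed walk at some vertex $v$ blocks a number in $[1,\sigma_v]$.

iii) There is a simple circuit which, started at any one of its vertices $v$, blocks a number in $[1,\sigma_v]$.

*Proof:* Clearly iii) implies ii).

Assume ii), with $W$ blocking $k$. All values along $W$ are positive, since a nonpositive value would remain so. For a demand arc $u\to w$ with map $f$, the $h$th firing of $u$ in a legal sequence is preceded by at least $f(h)$ firings of $w$. Applying this along $W$, the $k$th firing of $v$ is preceded by $f_W(k)\ge k$ firings of $v$. This is impossible, so i) holds.

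Assume i). Fire legally, without exceeding $\Sigma$, until no further such firing is possible. Let $Y\ne\Sigma$ be the vector reached. Each $v$ with $y_v<\sigma_v$ has an input edge with too few tokens. That is, it has a demand arc $v\to w$ with $f(y_v+1)\ge y_w+1$. Since $\sigma_w\ge f(\sigma_v)\ge f(y_v+1)$, we also have $y_w<\sigma_w$. Following such arcs gives a simple circuit that blocks $y_v+1$ at each of its vertices $v$. ■

*Theorem 5 (Weighted Submarking-Reachability Theorem):* The submarking is reachable if and only if $\Sigma^*$ exists and is executable. In that case $\Sigma^*$ is the minimum firing-count vector reaching it.

*Proof:* If $\Sigma^*$ is not executable, condition ii) of Theorem 4 holds for $\Sigma^*$, and hence for every solution. ■

With unit weights, a token-free circuit blocks every $k$ and any other circuit blocks none. Weighted circuits behave differently. Take an empty edge $(u,v)$ with $(a,b)=(2,3)$ and an edge $(v,u)$ with $(a,b)=(3,2)$ holding three tokens. At $u$, the circuit sends $1,2,3$ to $0,2,2$. It thus blocks 2, but neither 1 nor 3.

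## V. Testing Executability

The interval $[1,\sigma_v]$ may be exponentially long. We show that only its ends need to be examined when the core is single-base. We first choose a good starting vertex, as in the cycle lemma of Dvoretzky and Motzkin [18].

*Lemma 4:* A circuit of gain $\gamma$ can be started so that all its prefix gains are at least $\min(1,\gamma)$. If it has an arc of gain other than 1, the starting vertex can be an end of such an arc.

*Proof:* List the circuit from the tail of such an arc, if there is one, and put $\gamma_0=1$. Restart at the first position $t$ that minimizes $\gamma_t$. Each new prefix gain has the form $\gamma_{t'}/\gamma_t\ge1$ or $\gamma\gamma_{t'}/\gamma_t\ge\gamma$. Either $t=0$ or the $t$th arc has gain below 1. ■

*Theorem 6:* Let $\Sigma\ge0$ satisfy all demand arcs.

i) If the gains of $G$ are single-base, executability of $\Sigma$ can be decided with $O((s+1)mn)$ arithmetic operations.

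ii) For each fixed finite $R$ with a single-base core, it can be decided for $R$-graphs in polynomial time.

*Proof:* To *probe* a pair $(v,k)$ with $1\le k\le\sigma_v$, we compute for $\ell=1,\dots,n$ the largest $f_W(k)$ over the walks of $\ell$ demand arcs from $v$ to each vertex. Nonpositive values are discarded, and the others are bounded by $\Sigma$. Since the maps are monotone, each $\ell$ takes one pass over the arcs. So $O(mn)$ operations decide whether a closed walk of at most $n$ arcs blocks $k$ at $v$. If one does, the probe *succeeds*, and $\Sigma$ is not executable.

Suppose now that $\Sigma$ is not executable. Take the circuit $C$ of Theorem 4 iii), of gain $\gamma$, started at a vertex $v$ given by Lemma 4. Put $F(k)=f_C(k)-k$. Then $F(k_0)\ge0$ for some $k_0\in[1,\sigma_v]$.

*Case 1: The gains on $C$ are single-base.* If $\gamma\ge1$, all prefix gains are integers. Lemma 2 i) gives $F(k+1)=F(k)+\gamma-1$, so $F(\sigma_v)\ge0$.

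If $\gamma<1$, all $\gamma_t/\gamma$ are integers, and so is $1/\gamma$. Hence $f_C(k+1)\le f_C(k+1/\gamma)=f_C(k)+1$. Thus $F$ is nonincreasing and $F(1)\ge0$.

This proves i), as follows. We probe $(v,1)$ and $(v,\sigma_v)$ at each end $v$ of an edge of gain other than 1, provided $\sigma_v\ge1$. There are at most $2s$ such vertices. A circuit whose gains all equal 1 has $F(k)=-\sum_e\lfloor M_0(e)/a_e\rfloor$. So it remains to search, in linear time, for a circuit of edges with $M_0(e)<a_e=b_e$ through vertices with $\sigma_v\ge1$.

For ii), if $\gamma=1$ then all gains on $C$ lie in the core, and Case 1 applies. One case remains.

*Case 2: $\gamma\ne1$.* Take $c\ge0$ from Theorem 2 and put $H=\lceil2n^{c+1}\rceil$. Then

$$1-\min(\gamma,1/\gamma)\ge n^{-c}/2\ge n/H.$$

By Lemmas 2 ii) and 4, the rounding error of $f_C$ lies in $[0,n\max(1,\gamma))$. If $\gamma>1$ and $\sigma_v-k_0\ge H$, then

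$$F(\sigma_v)-F(k_0)>(\gamma-1)H-n\gamma\ge0.$$

If $\gamma<1$ and $k_0-1\ge H$, then

$$F(1)-F(k_0)>(1-\gamma)H-n\ge0.$$

In every case $C$ blocks one of the $H$ smallest or $H$ largest members of $[1,\sigma_v]$. Probing these at all vertices takes $O(Hmn^2)$ operations. ■

## VI. Algorithm WREACH

We next compute $\Sigma^*$ when the gains have base $q$. The method combines longest paths with summaries of well-nested walks, a standard device in program analysis [19]. Let $K$ be the largest number in the input.

A constraint arc of gain $q^h$ has the map $q^hk+c$ if $h\ge0$, and $\lceil(k+c)/q^{-h}\rceil$ if $h<0$. Here $c$ is an integer with $|c|\le K$. We subdivide each arc with $|h|\ge2$ into $|h|$ arcs, placing $c$ on the last one if $h>0$ and on the first one if $h<0$. The solutions on $V$ are unchanged, since each new vertex can be given the larger of 0 and the partial composite. Every arc is now of one of three kinds:

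$$\textit{level: }k+c,\qquad \textit{up: }qk+c,\qquad \textit{down: }\lceil(k+c)/q\rceil.$$

There are at most $2s$ up and down arcs. Their ends are called *terminals*, and the number of terminals is $N\le4s$.

For a matrix $D$ and a vector $y$ indexed by terminals, put $(Dy)_v=\max_u\{y_u+D(u,v)\}$. Let $\mathrm{up}(y)_v$ be the largest $f(y_u)$ over the up arcs $u\to v$, and define $\mathrm{down}(y)$ likewise. An empty maximum is $-\infty$. The *closure* of a matrix is its matrix of longest-path lengths, with empty paths allowed.

*Algorithm WREACH:* If a circuit of positive length is met in Step 1 or 2, report that there is no solution.

1. Find the least nonnegative vector $x$ satisfying the level arcs. Find the longest length $D_0(u,v)$ of a path of level arcs between each pair of terminals.
2. For $h=0,\dots,N-1$, let $X_h(u,v)$ be the maximum of
$$\lceil(c+D_h(u',v')+c')/q\rceil$$
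over up arcs $u\to u'$ with constant $c$ and down arcs $v'\to v$ with constant $c'$. Let $D_{h+1}$ be the closure of $\max(D_h,X_h)$. Finally put $D=D_N$.
3. Put $y^0=Dx$, with $x$ restricted to the terminals. Iterate $y^{t+1}=\max(y^0,D\,\mathrm{down}(y^t))$ until nothing changes, and call the result $y$.
4. Repeat $N$ times: $y\leftarrow D\max(y,\mathrm{up}(y))$.
5. Find the least nonnegative vector that satisfies the level arcs and is at least $y$ on the terminals. Return it if it satisfies all arcs. Otherwise report that there is no solution.

For $s=0$, only the computation made by Algorithm REACH of [1] remains.

### 6.1. Proof of Correctness

The *height* of a walk is its number of up arcs minus its number of down arcs. A walk is *balanced* if its height is 0 and no prefix has negative height. Its *depth* is the largest height of a prefix.

*Lemma 5:* Suppose that a solution exists. For each vertex $v$, there is a walk $W$ ending at $v$ with $f_W(0)=\sigma_v^*$ in which no subwalk has height greater than $N$.

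*Proof:* Among the maximizing walks of Lemma 3, choose one with the fewest arcs. Let $k_0=0,k_1,\dots$ be the values along it. If positions $t<t'$ are at the same vertex, then $k_t<k_{t'}$. Otherwise the part between them could be deleted.

Suppose a subwalk has height greater than $N$. Measuring from its start, take its last position at each of the heights $0,1,\dots,N$. Each of these positions is the tail of an up arc. So two of them, $t<t'$, are at the same terminal $u$.

The closed walk $C$ between them has no prefix of negative height. By Lemma 2 i), $f_C(k)-k$ is nondecreasing. It is positive at $k_t$, and $k_t\le\sigma_u^*$. Hence $f_C(\sigma_u^*)>\sigma_u^*$, which no solution allows. ■

*Theorem 7:* When Algorithm WREACH terminates, it returns $\Sigma^*$ if a solution exists, and otherwise reports that none exists.

*Proof:* If there is no solution, the final check cannot succeed. Assume that there is one.

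An up arc, a shift by $D_h(u',v')$, and a down arc compose to

$$k\mapsto k+\lceil(c+D_h(u',v')+c')/q\rceil. \tag{3}$$

By induction on $h$, we have $\sigma_v^*\ge\sigma_u^*+D_h(u,v)$. So no positive circuit is met, and no vector computed exceeds $\Sigma^*$.

A balanced walk of depth at most $h+1$ consists of level walks and excursions. Each excursion is an up arc, a balanced walk of depth at most $h$, and a down arc. By (3) and induction, every balanced walk $B$ of depth at most $h$ between terminals $u$ and $v$ satisfies

$$f_B(k)\le k+D_h(u,v). \tag{4}$$

Let $v$ be a terminal, and take $W$ from Lemma 5. Its initial level part, up to the first terminal, is accounted for by $x$. Cut the remainder at each down arc that reaches a new minimum height. After the overall minimum is reached, cut at the up arc that leaves each height below the final one for the last time. The pieces between the cuts are balanced walks between terminals. By Lemma 5, their depths are at most $N$, and at most $N$ cuts are at up arcs.

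The vector $y$ from Step 3 satisfies $y\ge x$, $y=Dy$, and $y\ge\mathrm{down}(y)$. By (4), it dominates the values along $W$ at the ends of all pieces before the first cut at an up arc. Each round of Step 4 accounts for one further up arc and the piece after it. Thus $y=\Sigma^*$ on the terminals. A walk to any other vertex uses only level arcs after its last terminal, if it has one. So Step 5 returns $\Sigma^*$. ■

### 6.2. Termination and Complexity Analysis

*Theorem 8:* Algorithm WREACH terminates after

$$O\big((s+1)mn+s^4+s^2\log K\big) \tag{5}$$

arithmetic operations, including integer division, on numbers of polynomial length.

*Proof:* Steps 1 and 5 take $O(s+1)$ Bellman–Ford computations. Step 2 takes $N$ closures of cost $O(N^3)$ each, and a closure is stopped at its first positive diagonal entry.

The finite entries of $x$ and $D_0$ have absolute value at most $nK$. Each round of Step 2 multiplies this bound by at most $2N$. So $\Delta=(2N)^NnK$ bounds the finite entries of $D$.

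The vectors $y^t$ are nondecreasing, and by induction their entries lie in $[0,4\Delta]$. They therefore reach a limit $y$. If $y-y^t\le\delta$ in every coordinate, then $y-y^{t+1}\le\lceil\delta/q\rceil$. After $\lceil\log_24\Delta\rceil$ rounds, every coordinate is within 1 of its limit, so at most $N$ further rounds change anything.

Each round of Steps 3 and 4 costs $O(s^2)$, and Step 4 lengthens the numbers by $O(N\log q)$ bits. Summing, and using $s^2\log n=O(s^4+mn)$, gives (5). ■

## VII. Constructions for the Lower Bounds

In this section $R\ni1$ is fixed, finite, and not single-base. By Lemma 1, the group generated by $R$ contains a number

$$\rho=r/p,\qquad r>p\ge2,\quad \gcd(r,p)=1.$$

Fix two words $\pi_+$ and $\pi_-$ over $R\cup R^{-1}$ whose products are $\rho$ and $1/\rho$. If the core is not single-base, we choose $\rho$ in the group of the core and take both words over $R_0$. Let $A$ be the least common multiple of the denominators of all prefix products of the two words.

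### 7.1. Encoding a Formula in the Submarking

The following construction uses the usual passage from 3-CNF formulas to subset sum.

*Lemma 6:* Let $\varphi(\beta_1,\dots,\beta_\nu)$ be a 3-CNF formula not satisfied by the zero assignment. In polynomial time we can construct

- an $R$-graph $G_\varphi$, with an initial marking and a submarking, in which every edge leads from a source to a sink;
- a source $z$, a power $P$ of $p$, and integers $d_0,\dots,d_{\ell-1}\in[1,P-1]$, where $\ell\ge\nu$.

A solution exists if and only if $\varphi$ is satisfiable. In that case $\sigma_z^*=Ax^*$ with $1\le x^*<P^\ell$. For $i=1,\dots,\nu$, the base-$P$ digit of $x^*$ in position $\ell-i$ is $\beta_i^*d_{\ell-i}$, where $\beta^*$ is the lexicographically least satisfying assignment.

*Proof:* Variables are represented by sources. Each relation between two sources $u$ and $v$ uses a new sink $w$.

- To impose $\sigma_v=g\sigma_u$ for $g\in R$, use an edge $(v,w)$ of gain $g$ and a unit edge $(u,w)$. Both are controlled, with $M_0=M_1=0$. Exchanging $u$ and $v$ gives the factor $1/g$.
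- To impose $\sigma_u\le\sigma_v+c$, use a controlled unit edge $(u,w)$ with $M_0=\max(0,-c)$ and $M_1=0$. Add a free unit edge $(v,w)$ with $M_0=\max(0,c)$.

Attach to a source $u$ two chains of equations, with new sources, that follow $\pi_+$ and $\pi_-$. They impose exactly the condition $A\mid\sigma_u$. Write $\sigma_u=Ax_u$. Between sources of this kind we can impose $x_u\le x_v+c$. We can also impose $x_v=\rho^{\pm1}x_u$, because all intermediate values along $\pi_\pm$ are then integers. Chains of these last equations impose $p^i\mid x_u$ and $r^{i'}\mid x_u$.

Consequently, for a modulus $L=p^ir^{i'}$, we can require $x=x_z$ to be congruent modulo $L$ to a member of a given integer interval $[\alpha,\alpha']$. Shift the interval by a multiple of $L$ so that $\alpha'\le0$. Then take a new $u$ with $L\mid x_u$ and $\alpha\le x-x_u\le\alpha'$. The requirement $x_u\ge0$ holds automatically.

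Let $\varphi$ have $\lambda$ clauses of three literals each, and give each clause two slack bits. Collect all $\ell=\nu+2\lambda$ bits in a vector $\xi$, with $\xi_{\ell-i}=\beta_i$. For $c=0,\dots,\lambda-1$, let $\varepsilon_c(\xi)$ be the number of true literals of clause $c$, plus its two slack bits, minus 3. An assignment satisfies $\varphi$ exactly when it can be completed so that all $\varepsilon_c=0$. Write

$$\sum_c4^c\varepsilon_c(\xi)=\sum_tw_t\xi_t-\tau.$$

Since $|\varepsilon_c|\le3$, this sum has absolute value less than $4^\lambda$, and it vanishes only if every $\varepsilon_c$ does.

Let $Q$ be the least power of $r$ with $Q\ge4^\lambda$, and let $P$ be the least power of $p$ exceeding $Q$. Choose $d_t\in[1,Q]$ with $d_tP^t\equiv w_t\pmod Q$. Impose the following conditions on $x$.

a) For each $t<\ell$, it is congruent modulo $P^{t+1}$ to a member of $[0,(d_t+1)P^t-1]$, and also to a member of $[d_tP^t,P^{t+1}+P^t-1]$. Together these say that its digit in position $t$ is 0 or $d_t$.

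b) It is congruent modulo $P^\ell Q$ to a member of $[0,P^\ell-1]$.

c) It is congruent to $\tau$ modulo $Q$.

All three conditions have period $P^\ell Q$. By b), the least admissible $x$ is less than $P^\ell$. The admissible numbers below $P^\ell$ are exactly the numbers $\sum_t\xi_td_tP^t$ with all $\varepsilon_c(\xi)=0$. They are ordered lexicographically by $\xi_{\ell-1},\dots,\xi_0$, and none of them is 0. ■

### 7.2. Encoding a Formula in the Deadlocks

A *digit formula* of width $T$ is built with AND and OR from statements "the base-$p$ digit of $k$ in position $i$ equals $d$," where $0\le i<T$. We take $T$ in unary.

We first work with the two gains $\rho^{\pm1}$. For an integer $k$, define

$$y_0=k,\qquad y_t=\lceil ry_{t-1}/p\rceil,\qquad u_t(k)=py_t-ry_{t-1}\in\{0,\dots,p-1\}.$$

The numbers $u_t$ are analogous to the parity vector in the $3x+1$ problem, and, as in Terras [20], they determine the residue of $k$. By induction,

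$$p^Ty_T=r^Tk+\sum_{t=1}^Tp^{t-1}r^{T-t}u_t(k).$$

So we can compute integers $c_t\in[0,p^T)$, independent of $k$, such that

$$k\equiv\sum_{t=1}^Tc_tu_t(k)\pmod{p^T}. \tag{6}$$

*Lemma 7:* For $t\ge1$ and $0\le u<p$, there is a path of $2t$ demand arcs, of gains $\rho^{\pm1}$ and total gain 1, whose map $\theta$ satisfies $\theta(k)\le k$ for all $k$. Equality holds exactly when $u_t(k)=u$.

*Proof:* Apply, in order,

- $y\mapsto\lceil ry/p\rceil$, $t-1$ times;
- $y\mapsto\lfloor(ry+u)/p\rfloor$;
- $y\mapsto\lfloor(py-u)/r\rfloor$;
- $y\mapsto\lfloor py/r\rfloor$, $t-1$ times.

These maps have the form (2), with $\mu=0$, $p-1-u$, $r-1+u$, and $r-1$, respectively. So they are demand maps.

The first group takes $k$ to $y_{t-1}$. The next two maps return $y_{t-1}$ if $p\mid ry_{t-1}+u$, that is, if $u_t(k)=u$. Otherwise they return a smaller number. Finally, since $0\le u_i<p<r$, we have $\lfloor py_i/r\rfloor=y_{i-1}$, while $\lfloor py/r\rfloor<y_{i-1}$ for $y<y_i$. The last group therefore returns $k$ in the first case and a smaller number in the second. ■

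Next we simulate the gains $\rho^{\pm1}$ by gains in $R$.

*Lemma 8:* Suppose that the core is not single-base. Let $f$ be one of the four maps in the proof of Lemma 7. There is a family of paths of demand arcs with gains in $R$, of size depending only on $R$, such that the pointwise maximum of their maps is

$$k\mapsto A\,f(\lfloor k/A\rfloor).$$

Each path has the same gain as $f$.

*Proof:* Every prime dividing $Apr$ occurs in the numerator or denominator of a member of the core. Hence the group of the core has members whose denominators are divisible by arbitrarily high powers of that prime. Write one such member for each prime as a word over $R_0$, follow it by a word for its inverse, and concatenate. In this way we obtain a word of product 1 for which the least common multiple $B$ of the prefix denominators is divisible by $Apr$.

Let $\eta$ be the composite of the maps $k\mapsto\lfloor gk\rfloor$ along this word. Then $\eta(k)\le k$, with equality exactly when no rounding occurs, that is, when $B\mid k$. As $\eta$ is monotone, its $B$th iterate is $k\mapsto B\lfloor k/B\rfloor$.

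Put $d=B/A$. For each $j=0,\dots,d-1$, form a path that

1. subtracts $Aj$;
2. rounds down to a multiple of $B$, using $\eta$;
3. multiplies by the gain of $f$, following $\pi_+$ or $\pi_-$ with floor maps;
4. adds $Af(j)$.

The multiplication is exact because $A\mid B$. Let $y=\lfloor k/A\rfloor$. Since $pr\mid d$, Lemma 2 i) shows that this path sends $k$ to

$$A\,f\big(j+d\lfloor(y-j)/d\rfloor\big).$$

This is at most $Af(y)$, with equality for $j\equiv y\pmod d$.

It remains to make every arc a demand arc. Let $f_1,\dots,f_h$ be the maps on a path, and let $k_0=0,k_1,\dots,k_h$ be the successive images of 0. Note that $k_h\le Af(0)\le0$. For $i<h$, replace $f_i$ by $k\mapsto f_i(k+k_{i-1})-k_i$. Replace $f_h$ by $k\mapsto f_h(k+k_{h-1})$. The composite is unchanged, and each new map has the form (2) and is nonpositive at 0. ■

*Theorem 9:* Suppose that the core is not single-base. From a digit formula $\Pi$ we can construct in polynomial time an $R$-graph $G_\Pi$, with an initial marking and a vertex $z$, such that

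i) every circuit passes through $z$;

ii) every simple circuit $C$ of demand arcs, started at $z$, has $f_C(k)\le k$ for all $k$;

iii) a number $k\ge1$ is blocked at $z$ by some simple circuit if and only if $A\mid k$ and $\Pi(k/A)$ holds;

iv) some positive integer vector leaves the marking unchanged in (1).

*Proof:* A *program* is an acyclic network with a start node and an end node, whose links are labeled with pairs $(t,u)$. It *accepts* $k$ if there is a path from start to end on which every label satisfies $u_t(k)=u$.

By (6), the digit of $k$ in position $i$ can be found by adding the numbers $c_tu_t$ column by column. The nodes of a program for this record the column, the index $t$, and an accumulator, which is initially 0. The link $(t,u)$ adds $u$ times the digit of $c_t$ in the current column. At the end of a column before column $i$, the accumulator is replaced by its quotient by $p$. At the end of column $i$, its remainder is compared with the required digit. The accumulator stays below $2Tp^2$, so the program has polynomial size. Series and parallel connection give AND and OR. We thus obtain a program that accepts exactly the $k$ satisfying $\Pi$.

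Replace every link by its path from Lemma 7, and merge the start and end nodes into $z$. A simple circuit at $z$ now has a map $\theta$ with $\theta(k)\le k$. Equality holds exactly when all labels on the corresponding program path hold for $k$.

Next replace every arc by the parallel paths of Lemma 8. By monotonicity, the largest value at $k$ among the circuits replacing the given one is $A\theta(\lfloor k/A\rfloor)$. This is at most $k$, with equality exactly when $A\mid k$ and $\theta(k/A)=k/A$. Properties i)–iii) follow.

For iv), give every program node the value 1, and propagate values along the arcs by multiplying by their gains. This is consistent, because parallel paths have equal gains and each link has gain 1. Clearing denominators gives the required vector. ■

## VIII. Classification of the Problem

*Theorem 10 (Trichotomy Theorem):* Let $R$ be a finite set of positive rationals containing 1, with core $R_0$. For uncapacitated $R$-graphs, the submarking-reachability problem is

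i) in P if $R$ is single-base, in which case the minimum firing-count vector is found within the bound (5);

ii) NP-complete if $R_0$ is single-base but $R$ is not;

iii) $\Delta_2^p$-complete if $R_0$ is not single-base.

*Proof:* For i), compute $\Sigma^*$ by Algorithm WREACH and apply Theorems 5 and 6 i).

For ii), a reachable submarking has an executable solution of polynomial length, by Theorems 1 and 5. Such a solution can be verified by Theorem 6 ii), so the problem is in NP. The graph $G_\varphi$ has no circuit, so all its solutions are executable by Theorem 4. Lemma 6 then gives NP-hardness.

For iii), Theorem 1 allows us to decide whether $\Sigma^*$ exists, and to compute it by binary search, using an NP oracle. One further query asks whether a simple circuit blocks a number in $[1,\sigma_v^*]$ at one of its vertices $v$. So the problem is in $\Delta_2^p$.

For hardness, take an instance $(\varphi,j)$ of LEX and construct $G_\varphi$. Let $\Pi(x)$ state that

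- for each $i\le\nu$, the base-$P$ digit of $x$ in position $\ell-i$ is either 0 or $d_{\ell-i}$;
- the assignment that reads these two values as $\beta_i=0$ and $\beta_i=1$ satisfies $\varphi\wedge\beta_j$.

Since $P$ is a power of $p$, this is a digit formula of polynomial size. Form $G$ by identifying the vertices $z$ of $G_\varphi$ and $G_\Pi$. All edges of $G_\Pi$ are free.

The edges of $G_\Pi$ do not restrict $\sigma_z$. To see this, give every other vertex of $G_\Pi$ the maximum of 0 and the values $f_W(\sigma_z)$ over simple paths $W$ from $z$ to that vertex. Theorem 9 i) and ii), together with $f(0)\le0$, show that all demand arcs of $G_\Pi$ are satisfied. Thus $G$ has a solution exactly when $\varphi$ is satisfiable, and then $\sigma_z^*=Ax^*$.

Every circuit of $G$ lies in $G_\Pi$. By Theorems 4 and 9, $\Sigma^*$ fails to be executable exactly when $\Pi(x)$ holds for some $x\in[1,x^*]$. Such an $x$ encodes a satisfying assignment that is lexicographically at most $\beta^*$. That assignment must be $\beta^*$, so $\beta_j^*=1$. Conversely, if $\beta_j^*=1$, then $\Pi(x^*)$ holds.

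By Theorem 5, the submarking is reachable exactly when $\varphi$ is satisfiable and $\beta_j^*=0$. ■

*Corollary 10.1:* Under the hypotheses of Theorem 10, reachability of a fully specified marking is in P if $R_0$ is single-base, and is coNP-complete otherwise.

*Proof:* The constraints are now linear equations, whose integer solutions can be described in polynomial time [15, Ch. 5]. On a connected component they form the empty set, a single point, or a progression $\Sigma_0+\mathbb Z\Sigma_1$ with $\Sigma_1$ positive. So $\Sigma^*$ is computable in polynomial time. The upper bounds follow from Theorems 4–6.

For hardness, let $\varphi$ be a 3-CNF formula in $T$ variables. Let $\Pi$ state that $\varphi$ holds when the $T$ lowest base-$p$ digits are read as truth values, with nonzero meaning true. Add to $G_\Pi$ an empty unit edge from $z$ to a new vertex. Require $Ap^T$ tokens on this edge and the initial marking on all others.

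Solutions exist by Theorem 9 iv), and each has $\sigma_z\ge Ap^T$. The interval $[1,p^T]$ contains every residue modulo $p^T$. By Theorems 4 and 9, the marking is therefore reachable exactly when $\varphi$ is unsatisfiable. ■

## IX. The Capacitated Submarking-Reachability Problem

Suppose that every marking must satisfy $0\le L(e)\le M(e)\le U(e)$, where $U(e)$ may be infinite. We use the customary complementary edges. Replace the count on $e$ by $M(e)-L(e)$. If $U(e)$ is finite, add a free reverse edge holding $U(e)-M(e)$ tokens, with the two weights exchanged. The legal sequences are unchanged, and the new edge has the reciprocal gain.

*Corollary 10.2:* For capacitated weighted marked graphs with single-base gains, submarking reachability can be decided, and the minimum firing-count vector found, within the bound (5).

*Proof:* The construction preserves the base and at most doubles $m$ and $s$. Apply Theorems 5–8. ■

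## X. Summary and Conclusion

The polynomial solution of the submarking-reachability problem in [1] extends to all weighted marked graphs without self-loops whose gains are powers of one integer, with or without capacities or liveness. Unless P = NP, no other finite gain set containing 1 admits such an extension.

For the remaining gain sets, the uncapacitated problem is NP-complete or $\Delta_2^p$-complete, according to whether the core is single-base. In particular, weights from $\{1,2\}$ give a polynomial problem, while weights from $\{1,2,3\}$ give a $\Delta_2^p$-complete one. In the latter case reachability cannot be reduced in polynomial time to the feasibility of a single integer program, unless NP = coNP.

The degree of the polynomial in Theorem 6 ii) depends on $R$ through Baker's theorem. We do not know whether this dependence can be removed.

## References

[1] M. A. Comeau and K. Thulasiraman, "Structure of the submarking-reachability problem and network programming," *IEEE Trans. Circuits Syst.*, vol. 35, pp. 89–100, 1988.

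[2] R. M. Karp and R. E. Miller, "Properties of a model for parallel computations: Determinacy, termination, queueing," *SIAM J. Appl. Math.*, vol. 14, pp. 1390–1411, 1966.

[3] F. Commoner, A. W. Holt, S. Even, and A. Pnueli, "Marked directed graphs," *J. Comput. Syst. Sci.*, vol. 5, pp. 511–523, 1971.

[4] S. Kumagai, S. Kodama, and M. Kitagawa, "Submarking reachability of marked graphs," *IEEE Trans. Circuits Syst.*, vol. CAS-31, pp. 159–164, 1984.

[5] E. A. Lee and D. G. Messerschmitt, "Synchronous data flow," *Proc. IEEE*, vol. 75, pp. 1235–1245, 1987.

[6] A. Bernstein, D. Nanongkai, and C. Wulff-Nilsen, "Negative-weight single-source shortest paths in near-linear time," in *Proc. FOCS*, 2022.

[7] I. M. Hair, G. Z. Li, J. Li, and J. Zhang, "Bellman-Ford in almost-linear time," arXiv:2607.19346, 2026.

[8] E. Teruel, P. Chrząstowski-Wachtel, J. M. Colom, and M. Silva, "On weighted T-systems," in *Application and Theory of Petri Nets*, LNCS 616, 1992.

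[9] T. Hujsa, B. Berthomieu, S. Dal Zilio, and D. Le Botlan, "Checking marking reachability with the state equation in Petri net subclasses," arXiv:2006.05600, 2020.

[10] J. C. Lagarias, "The computational complexity of simultaneous Diophantine approximation problems," *SIAM J. Comput.*, vol. 14, pp. 196–209, 1985.

[11] D. S. Hochbaum and J. Naor, "Simple and fast algorithms for linear and integer programs with two variables per inequality," *SIAM J. Comput.*, vol. 23, pp. 1179–1192, 1994.

[12] M. Conforti, M. Di Summa, and L. A. Wolsey, "The mixing set with divisible capacities," in *Proc. IPCO*, 2008.

[13] M. A. Deppert, K. Jansen, and K.-M. Klein, "Fuzzy simultaneous congruences," in *Proc. MFCS*, 2021.

[14] E. Best, R. Devillers, P. Jančar, and M. Ošťádal, "Complexity of liveness in ring Petri nets and of halting in chip-firing on simple digraphs," arXiv:2610.23523, 2026.

[15] A. Schrijver, *Theory of Linear and Integer Programming*. Chichester: Wiley, 1986.

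[16] A. Baker and G. Wüstholz, "Logarithmic forms and group varieties," *J. Reine Angew. Math.*, vol. 442, pp. 19–62, 1993.

[17] M. W. Krentel, "The complexity of optimization problems," *J. Comput. Syst. Sci.*, vol. 36, pp. 490–509, 1988.

[18] A. Dvoretzky and T. Motzkin, "A problem of arrangements," *Duke Math. J.*, vol. 14, pp. 305–313, 1947.

[19] T. Reps, S. Horwitz, and M. Sagiv, "Precise interprocedural dataflow analysis via graph reachability," in *Proc. POPL*, 1995.

[20] R. Terras, "A stopping time problem on the positive integers," *Acta Arith.*, vol. 30, pp. 241–252, 1976.
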